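# SMOOTH DISCRIMINATION ANALYSIS BY A DOUBLING INDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mammen and Tsybakov (1999) found rates of convergence for empirical risk minimization over a class of sets, under a margin condition and a bound $A\delta^{-\rho}$ on the entropy with bracketing. We give a short, self-contained proof of their theorem for all $\rho>0$, all moments and both distances. Its core is an inequality for the empirical process with a linear penalty, which follows in one step from the same inequality with the penalty doubled. No maximal inequality, concentration theorem, symmetrization or peeling is needed. The three regimes $\rho<1$, $\rho=1$ and $\rho>1$ come from one geometric sum. Short proofs of the accompanying sieve bounds and minimax lower bounds are included.

*Key words and phrases.* Discrimination, empirical risk, margin condition, entropy with bracketing, offset empirical process.

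## 1. Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent observations in $\mathbb R^d$. The $X_i$ have an unknown density $f$ and the $Y_i$ an unknown density $g$, both relative to a $\sigma$-finite measure $Q$. Fix a set $K$ with $0<Q(K)<\infty$. (All sets below are measurable.) A set $G\subset K$ describes the rule that assigns the points of $G$ to $f$ and the other points of $K$ to $g$. Its risk is

$$R_K(G)=\frac12\int_{K\setminus G}f\,dQ+\frac12\int_G g\,dQ .$$

The best rule is $G_K^*=\{x\in K: f(x)\ge g(x)\}$. In terms of the distances

$$d_\triangle(G_1,G_2)=Q(G_1\triangle G_2),\qquad d_{f,g}(G_1,G_2)=\int_{G_1\triangle G_2}|f-g|\,dQ,$$

we have

$$R_K(G)-R_K(G_K^*)=\tfrac12\, d_{f,g}(G,G_K^*). \tag{1}$$

The main theorem of Mammen and Tsybakov (1999), their Theorem 1, bounds both distances between $G_K^*$ and a minimizer of the empirical risk. Proofs of such bounds usually deal with three tasks:

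1. A maximal inequality is derived from the entropy condition by chaining.
2. Exponential tail bounds are obtained for the supremum.
3. The bounds are localized near $G_K^*$, typically by peeling the class into shells.

Mammen and Tsybakov quote an inequality of van de Geer for weighted empirical processes when $\rho<1$ [see van de Geer (2000), Lemma 5.13]. For $\rho\ge1$ they give a second argument, based on an inequality of Alexander (1984). In pattern recognition, Massart and Nédélec (2006) treat $\rho<1$ by combining a bracketing maximal inequality with Talagrand's inequality for a weighted process; see also Tsybakov (2004) and Koltchinskii (2006). Han (2021) treats $\rho>1$, under a stronger margin condition, with tools of the same kind. Van de Geer and Lederer (2013) handle the first two tasks together, using nested brackets and chaining along a tree. A PAC-Bayesian form of chaining is developed by Audibert (2004) and Audibert and Bousquet (2007).

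The two arguments closest to ours simplify the third task. Balázs, György and Szepesvári (2016), working under a Lipschitz condition on the loss, put a single step with negative drift in front of an ordinary chaining argument. Grünwald and Mehta (2019), following Opper and Haussler (1999), cut the class into small cells and pay the logarithm of their number in an exponential moment. Within a cell they apply Talagrand's inequality and the maximal inequality of Massart and Nédélec.

Our observation is that this first step can do all the work. We bound the increments of the empirical process from an *arbitrary* centre, allowing a penalty of $\lambda$ times the distance to that centre. After one covering, the problem within a cell is the original problem with a new centre. Because the cell is small, we can afford the penalty $2\lambda$ there. Once the penalty exceeds 1, the bound holds because the empirical measure is nonnegative. This induction, Lemma 1 below, settles the three tasks at once and for every $\rho$. It uses only independence, convexity of the exponential function and the inequality $e^{-x}\le 1-x+x^2$ for $|x|\le1$.

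The ingredients have a history. When unrolled, the induction is a form of chaining [Dudley (1967)], although no chain has to be constructed and no error probabilities have to be allotted to its levels. Discarding a remainder by means of a lower bracket goes back to Blum (1955). Penalized processes of our type are called shifted or offset processes; see Liang, Rakhlin and Sridharan (2015), Zhivotovskiy and Hanneke (2018) and their references. Calculating with variables that satisfy $\mathbf Ee^\xi\le1$ is the method of exponential stochastic inequalities used by Grünwald and Mehta. The contribution of this note is the recursion from $\lambda$ to $2\lambda$, which we have not seen elsewhere, and the resulting proof.

## 2. The results

Put $N=n\wedge m$. Fix a class $\mathscr G$ of subsets of $K$ and positive constants $c_1,c_2,\alpha,\eta_0$. Let $\mathscr F$ consist of the pairs $(f,g)$ of probability densities for which $G_K^*\in\mathscr G$, $f,g\le c_1$ on $K$, and

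$$Q\{x\in K:|f(x)-g(x)|\le\eta\}\le c_2\eta^\alpha,\qquad 0<\eta\le\eta_0. \tag{2}$$

Let $\hat G_{n,m}$ be any minimizer over $\mathscr G$ of

$$R_{n,m}(G)=\frac1{2n}\sum_{i=1}^n\mathbf I(X_i\in K\setminus G)+\frac1{2m}\sum_{i=1}^m\mathbf I(Y_i\in G). \tag{3}$$

A $\delta$-bracket is a pair of sets $U\subset V$ with $Q(V\setminus U)\le\delta$. It covers $G$ if $U\subset G\subset V$. We write $H_B(\delta,\mathscr G,d_\triangle)$ for the logarithm of the least number of $\delta$-brackets needed to cover $\mathscr G$. The theorems are those of Mammen and Tsybakov (1999) and carry their numbers.

**THEOREM 1.** *Assume that, for some positive $A$, $\rho$ and $\delta_0$,*

$$H_B(\delta,\mathscr G,d_\triangle)\le A\delta^{-\rho},\qquad 0<\delta\le\delta_0. \tag{4}$$

*Set*

$$\tau=\begin{cases}N^{\alpha/(2+\alpha+\rho\alpha)},&\rho<1,\\ N^{\alpha/[2(1+\alpha)]}(\log N)^{-\alpha/(1+\alpha)},&\rho=1,\\ N^{\alpha/[(1+\alpha)(1+\rho)]},&\rho>1.\end{cases}$$

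*Then, for every $p\ge1$,*

$$\limsup_{N\to\infty}\ \sup_{(f,g)\in\mathscr F}\ \tau^{p}\,\mathbf E_{f,g}\,d_\triangle^p(\hat G_{n,m},G_K^*)<\infty, \tag{5}$$

$$\limsup_{N\to\infty}\ \sup_{(f,g)\in\mathscr F}\ \tau^{p(1+\alpha)/\alpha}\,\mathbf E_{f,g}\,d_{f,g}^p(\hat G_{n,m},G_K^*)<\infty. \tag{6}$$

The other two theorems are complements, and the proof of Theorem 1 does not depend on them. The first concerns a minimizer $\overline G_{n,m}$ of (3) over a sieve $\mathscr N_{n,m}$ of subsets of $K$. For any $\rho>0$ put $\tau_0=N^{\alpha/(2+\alpha+\rho\alpha)}$.

**THEOREM 2.** *Let $\mathscr F'\subset\mathscr F$ and $C_0>0$. Assume that for each $(f,g)\in\mathscr F'$ some $G'\in\mathscr N_{n,m}$ satisfies*

$$d_{f,g}(G',G_K^*)\le C_0\,\tau_0^{-(1+\alpha)/\alpha}. \tag{7}$$

*Assume also one of the following:*

(i) *The classes $\mathscr N_{n,m}$ satisfy* (4) *with fixed $A$, $\delta_0$ and $\rho<1$.*

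(ii) *$\log\#\mathscr N_{n,m}\le B\tau_0^\rho$ with fixed $B>0$ and $\rho>0$.*

*Then* (5) *and* (6) *hold with $\overline G_{n,m},\mathscr F',\tau_0$ in place of $\hat G_{n,m},\mathscr F,\tau$.*

Condition (i) holds for every subfamily of a class $\mathscr G$ that satisfies (4) with $\rho<1$. The original statement leaves implicit that the entropy bound applies to the sieve. Some such restriction is needed, since an arbitrary family can contain sets that merely reproduce the sample.

For the lower bound, let $d\ge2$, let $K=[0,1]^d$, and let $Q$ be Lebesgue measure on $K$. Given $\gamma,L>0$, let $l$ be the integer with $l<\gamma\le l+1$. The class $\Sigma(\gamma,L)$ consists of the $l$ times continuously differentiable functions $b:[0,1]^{d-1}\to[0,1]$ whose Taylor polynomial of order $l$ at any $u$ approximates $b(v)$ within $L|v-u|^\gamma$. Put

$$G_b=\{(u,t)\in K:t\le b(u)\},\qquad \mathscr G_{\rm frag}=\{G_b:b\in\Sigma(\gamma,L)\}.$$

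Let $\mathscr F_{\rm frag}$ be the corresponding class $\mathscr F$. Let $\mathscr F'_{\rm frag}$ be the subclass on which $f-g$ is Lipschitz in the last coordinate with constant $C_1$.

Mammen and Tsybakov assume that $\eta_0<1/2$ and that $C_1$ is large compared with $c_2$. In their proof they take $c_1$ large, in particular $c_1>1+\eta_0$. We state these conventions explicitly.

**THEOREM 3.** *Let $\eta_0<1/2$, $c_1>1+\eta_0$ and $\rho=(d-1)/\gamma$. For every $p\ge1$,*

$$\liminf_{N\to\infty}\ \inf_{\tilde G}\ \sup_{(f,g)\in\mathscr F_{\rm frag}}\tau_0^p\,\mathbf E_{f,g}\,d_\triangle^p(\tilde G,G_K^*)>0,$$

$$\liminf_{N\to\infty}\ \inf_{\tilde G}\ \sup_{(f,g)\in\mathscr F_{\rm frag}}\tau_0^{p(1+\alpha)/\alpha}\,\mathbf E_{f,g}\,d_{f,g}^p(\tilde G,G_K^*)>0,$$

*where $\tilde G$ ranges over all estimators. If $\alpha=1$ and $C_1\ge4/c_2$, the same is true for $\mathscr F'_{\rm frag}$.*

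The class $\mathscr G_{\rm frag}$ satisfies (4) with $\rho=(d-1)/\gamma$ [Dudley (1974)]. Hence the rates of Theorem 1 are optimal for this class when $\gamma>d-1$.

**REMARK 1.** The proof of Theorem 1 is nonasymptotic. Let $r_N$ be as in (8) below, with $a=A\max(c_1,1/\delta_0)^\rho$. For all $n,m$, all $t>0$ and all $0<\lambda\le\min\{1,\eta_0/(4c_1)\}$, inequality (14) shows that

$$d_{f,g}(\hat G_{n,m},G_K^*)\le c_2(4c_1\lambda)^{1+\alpha}+4r_N(\lambda)+\frac{8t}{N\lambda}$$

with probability at least $1-2e^{-t}$.

**REMARK 2.** No separability of $\mathscr G$ is required. The errors are bounded pointwise by measurable variables, so the upper bounds hold for outer expectations if the minimizer is not measurable. If (3) is minimized only up to $\varepsilon$, the right side of (14) increases by $4\varepsilon$.

## 3. Proofs

**PROOF OF THEOREM 1.** We begin with a single sample.

**LEMMA 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and put $\nu(S)=P(S)-n^{-1}\sum_i\mathbf I(Z_i\in S)$. Let $\mathscr C$ be a nonempty class of sets, and let $a>0$, $\rho\ge0$. Assume that for every $\delta>0$ there is a family $\mathscr U$ of at most $\exp(a\delta^{-\rho})$ sets such that each $G\in\mathscr C$ contains some $U\in\mathscr U$ with $P(G\setminus U)\le\delta$. Define*

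$$r_n(\lambda)=5\Big(\frac an\Big)^{1/(1+\rho)}\sum_{k\ge0:\ 2^k\lambda\le1}(2^k\lambda)^{(\rho-1)/(\rho+1)}, \tag{8}$$

*where an empty sum is zero. Then, for every $0<\lambda\le1$ and every set $S$, there is a random variable $\xi$ with $\mathbf Ee^{\xi}\le1$ such that*

$$\nu(G)-\nu(S)\le\lambda P(G\triangle S)+r_n(\lambda)+\frac{2\xi}{n\lambda}\qquad\text{for all }G\in\mathscr C. \tag{9}$$

**PROOF.** We argue by induction on the number of terms in (8), for all $S$ simultaneously. Take the family $\mathscr U$ belonging to $\delta=[a/(n\lambda^2)]^{1/(1+\rho)}$. This choice gives

$$\log\#\mathscr U\le n\lambda^2\delta,\qquad r_n(\lambda)=5\lambda\delta+r_n(2\lambda).$$

Fix $U\in\mathscr U$ and define $\zeta_U$ by

$$\nu(U)-\nu(S)=\lambda P(U\triangle S)+\frac{\zeta_U}{n\lambda}. \tag{10}$$

Let $h=\mathbf I_U-\mathbf I_S$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbf Ee^{-\lambda h(Z_i)}\le1-\lambda\mathbf Eh(Z_i)+\lambda^2P(U\triangle S)\le\exp\{-\lambda\mathbf Eh(Z_i)+\lambda^2P(U\triangle S)\}.$$

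Multiplying over $i$ shows that $\mathbf Ee^{\zeta_U}\le1$.

Next, there is a variable $\xi_U$ with $\mathbf Ee^{\xi_U}\le1$ such that

$$\nu(G)-\nu(U)\le2\lambda P(G\setminus U)+r_n(2\lambda)+\frac{\xi_U}{n\lambda}\qquad\text{for all }G\in\mathscr C\text{ with }G\supset U. \tag{11}$$

If $2\lambda>1$, we can take $\xi_U=0$, because the left side equals $\nu(G\setminus U)\le P(G\setminus U)$. If $2\lambda\le1$, then (11) is the induction hypothesis for $2\lambda$ and the centre $U$.

Now put

$$\xi=\max_{U\in\mathscr U}\frac{\zeta_U+\xi_U}2-n\lambda^2\delta .$$

By convexity,

$$\mathbf Ee^\xi\le e^{-n\lambda^2\delta}\sum_{U\in\mathscr U}\frac{\mathbf Ee^{\zeta_U}+\mathbf Ee^{\xi_U}}2\le1 .$$

Given $G\in\mathscr C$, choose $U\in\mathscr U$ with $U\subset G$ and $P(G\setminus U)\le\delta$. Adding (10) and (11), we obtain

$$\nu(G)-\nu(S)\le\lambda\,[P(G\triangle S)+\delta]+2\lambda\delta+r_n(2\lambda)+\frac{2(\xi+n\lambda^2\delta)}{n\lambda}.$$

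This is (9). □

Fix $(f,g)\in\mathscr F$ and write $\hat G=\hat G_{n,m}$. We apply the lemma to the $Y_i$ with the class $\mathscr G$ and the centre $G_K^*$. We also apply it to the $X_i$ with the class $\{K\setminus G:G\in\mathscr G\}$ and the centre $K\setminus G_K^*$.

In both cases the hypothesis holds with $a=A\max(c_1,1/\delta_0)^\rho$. For $\delta\ge1$, take $\mathscr U=\{\varnothing\}$. For $\delta<1$, use (4) to cover $\mathscr G$ by brackets $(U_j,V_j)$ of width $\delta\min(1/c_1,\delta_0)$, and take the sets $U_j$ and $K\setminus V_j$, respectively.

Call the resulting variables $\xi_Y$ and $\xi_X$, and let $W=\xi_X^++\xi_Y^+$. Each of them exceeds $t$ with probability at most $e^{-t}$, so $\mathbf EW^p\le2^p\,\Gamma(p+1)$.

The two empirical processes satisfy

$$\nu_X(K\setminus G)+\nu_Y(G)=2[R_K(G)-R_{n,m}(G)].$$

Add the two inequalities (9) at $G=\hat G$. By (1) and $R_{n,m}(\hat G)\le R_{n,m}(G_K^*)$,

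$$d_{f,g}(\hat G,G_K^*)\le2c_1\lambda\,d_\triangle(\hat G,G_K^*)+2r_N(\lambda)+\frac{2W}{N\lambda}. \tag{12}$$

For $G_1,G_2\subset K$, integrate the inequality $\eta\le|f-g|+\eta\,\mathbf I(|f-g|\le\eta)$ over $G_1\triangle G_2$. By (2),

$$\eta\,d_\triangle(G_1,G_2)\le d_{f,g}(G_1,G_2)+c_2\eta^{1+\alpha},\qquad0<\eta\le\eta_0. \tag{13}$$

If $4c_1\lambda\le\eta_0$, we may insert (13) with $\eta=4c_1\lambda$ into (12). This gives

$$d_{f,g}(\hat G,G_K^*)\le c_2(4c_1\lambda)^{1+\alpha}+4r_N(\lambda)+\frac{4W}{N\lambda}. \tag{14}$$

Choose $\lambda=\tau^{-1/\alpha}$, which is admissible for large $N$. The geometric sum in (8) is of the order of its first term if $\rho<1$, equals its number of terms if $\rho=1$, and is bounded if $\rho>1$. With $C$ denoting constants that do not depend on $f,g,n,m$, we therefore have

$$r_N(\lambda)\le C\begin{cases}(N\lambda^{1-\rho})^{-1/(1+\rho)},&\rho<1,\\ N^{-1/2}\log N,&\rho=1,\\ N^{-1/(1+\rho)},&\rho>1.\end{cases}$$

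By the definition of $\tau$, each of the three expressions equals $\lambda^{1+\alpha}$. In each case also $\lambda\ge N^{-1/(2+\alpha)}$, that is, $1/(N\lambda)\le\lambda^{1+\alpha}$. Thus (14), followed by (13) with $\eta=4c_1\lambda$, yields

$$d_{f,g}(\hat G,G_K^*)\le C(1+W)\,\tau^{-(1+\alpha)/\alpha},\qquad d_\triangle(\hat G,G_K^*)\le C(1+W)\,\tau^{-1}.$$

Taking $p$th moments proves (5) and (6). □

**PROOF OF THEOREM 2.** Put $\lambda=\tau_0^{-1/\alpha}$ and $\overline G=\overline G_{n,m}$. Apply Lemma 1 as above, with $\mathscr N_{n,m}$ in place of $\mathscr G$ and $G'$ in place of $G_K^*$.

Under (i) we have already seen that $r_N(\lambda)\le C\lambda^{1+\alpha}$. Under (ii) the class serves as its own family $\mathscr U$, so the lemma applies with exponent $0$ and $a=B\tau_0^\rho$. Then $r_N(\lambda)\le10a/(N\lambda)=10B\lambda^{1+\alpha}$.

In place of (12) we get

$$d_{f,g}(\overline G,G_K^*)\le d_{f,g}(G',G_K^*)+2c_1\lambda\,d_\triangle(\overline G,G')+2r_N(\lambda)+\frac{2W}{N\lambda}.$$

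By (13) and the triangle inequality for $d_{f,g}$, the bound (14) holds for $\overline G$ with the additional term $3d_{f,g}(G',G_K^*)$. By (7) this term is at most $3C_0\lambda^{1+\alpha}$. The proof ends as before. □

**PROOF OF THEOREM 3.** Like Mammen and Tsybakov, we use the hypercube method of Assouad (1983). Our hypotheses are rearrangements of a single function, so the normalization of the densities and condition (2) have to be checked only once.

*The boundaries.* Let $M=\lceil\tau_0^{1/\gamma}\rceil$ and $s=M^{-\gamma}$. Then $s\tau_0\to1$ and $s^{1+\rho+2/\alpha}\le1/N$. We take $N$ so large that $s<1/2$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^{d-1}$, $\int\varphi=0$ and $|\varphi|\le1/2$. For signs $\omega=(\omega_j)$ indexed by $j\in\{0,\dots,M-1\}^{d-1}$, set

$$\beta_\omega(u)=\sum_j\omega_j\varphi(Mu-j),\qquad b_\omega=\tfrac12+s\beta_\omega .$$

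The summands have disjoint supports. So the Taylor remainder of order $l$ of $b_\omega$ at distance $z$ is at most

$$C_\varphi\, s\min\{(Mz)^l,(Mz)^{l+1}\}\le C_\varphi z^\gamma .$$

After multiplying $\varphi$ by a small constant, we have $b_\omega\in\Sigma(\gamma,L)$ for all $M$ and $\omega$.

*The densities.* Let $\eta_1=\min(1/2,c_1-1)$, so that $\eta_1>\eta_0$, and define

$$q(t)=\operatorname{sign}(1-2t)\min\big\{(|1-2t|/c_2)^{1/\alpha},\,\eta_1\big\},\qquad0\le t\le1.$$

Then $\int q=0$, and for $\eta\le\eta_0$ the set $\{|q|\le\eta\}$ has length at most $c_2\eta^\alpha$.

Let $T_\omega(u,\cdot)$ be the increasing bijection of $[0,1]$ that is the identity outside $(\frac12-s,\frac12+s)$, sends $b_\omega(u)$ to $\frac12$, and is linear on the two remaining intervals. Its slopes are at most 2. It maps Lebesgue measure to the measure with density $1+\beta_\omega(u)$ on $(\frac12-s,\frac12)$, density $1-\beta_\omega(u)$ on $(\frac12,\frac12+s)$, and density 1 elsewhere. Since $\int\beta_\omega=0$, the function $T_\omega$ is uniformly distributed on $[0,1]$ under $Q$. Hence $q_\omega=q\circ T_\omega$ has the same distribution as $q$.

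Take

$$(f,g)=(1+q_\omega,\,1)\quad\text{if }n\le m,\qquad(f,g)=(1,\,1-q_\omega)\quad\text{if }n>m.$$

These are probability densities with values in $[1/2,c_1]$. They satisfy (2), and $G_K^*=G_{b_\omega}$. So $(f,g)\in\mathscr F_{\rm frag}$. If $\alpha=1$, then $f-g=q_\omega$ is Lipschitz in the last coordinate with constant $4/c_2$, as required for $\mathscr F'_{\rm frag}$. Let $\mathbf P_\omega$ be the law of the data. Only $N$ of the observations have a distribution that depends on $\omega$.

*The risk.* Let $\omega'$ differ from $\omega$ only at $j$, and put $D_j=\{(u,t)\in K:Mu-j\in(0,1)^{d-1}\}$. The functions $q_\omega$ and $q_{\omega'}$ agree outside $D_j\cap\{|t-\frac12|\le s\}$. This set has measure $2s^{1+\rho}$, and on it both functions are at most $(2s/c_2)^{1/\alpha}$ in absolute value. Therefore

$$\int\big(\sqrt{1\pm q_\omega}-\sqrt{1\pm q_{\omega'}}\,\big)^2dQ\le\frac12\int(q_\omega-q_{\omega'})^2dQ\le\frac\kappa N,\qquad\kappa=4(2/c_2)^{2/\alpha}.$$

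By the Cauchy–Schwarz inequality and independence, for large $N$,

$$\int\min(d\mathbf P_\omega,d\mathbf P_{\omega'})\ge\frac12\Big(\int\sqrt{d\mathbf P_\omega\,d\mathbf P_{\omega'}}\Big)^2\ge\frac12\Big(1-\frac\kappa{2N}\Big)^{2N}\ge\frac{e^{-\kappa}}4 .$$

For an estimator $\tilde G$ put $\ell_j(\omega)=Q((\tilde G\triangle G_{b_\omega})\cap D_j)$. The triangle inequality gives $\ell_j(\omega)+\ell_j(\omega')\ge2sM^{1-d}\int|\varphi|$ for every sample. Hence, with $c=\frac14e^{-\kappa}\int|\varphi|$,

$$\mathbf E_\omega\ell_j(\omega)+\mathbf E_{\omega'}\ell_j(\omega')\ge2csM^{1-d}.$$

Average over $\omega$ and sum over $j$. It follows that some $\omega$ satisfies $\mathbf E_\omega d_\triangle(\tilde G,G_{b_\omega})\ge cs$. For this $\omega$ and large $N$, inequality (13) with $\eta=[cs/(2c_2)]^{1/\alpha}$ gives

$$\mathbf E_\omega d_{f,g}(\tilde G,G_{b_\omega})\ge\eta\,cs/2=c_2^{-1/\alpha}(cs/2)^{(1+\alpha)/\alpha}.$$

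This proves both assertions for $p=1$. Jensen's inequality extends them to all $p\ge1$. □
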